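# Information Theoretic Guarantees for the Exact Minimization of Tame Non-Convex Losses on Continuous Data, with Applications to Neural Networks and Model Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

One real number can store an entire training sample, so it is unclear whether an exact empirical risk minimizer reveals little about its examples. An earlier bound in terms of the number of parameters assumes that the loss is strongly convex and that the minimizer is exactly Gaussian. We show that asymptotic normality cannot replace the latter assumption. We then prove two guarantees that need no convexity, differentiability or normality. Both apply to every algorithm that returns a local minimizer, with local ties broken by a fixed order.

First, suppose that the loss is nonnegative, lower semicontinuous and definable in an o-minimal structure, and that the data have a bounded density and a finite moment. Then the variational information between the parameters and one of $m$ training examples is $O(\sqrt{\log m/m})$, with a constant that depends on the loss and the distribution. Second, we give an explicit bound for piecewise polynomial models fitted by least squares or cross-entropy. It allows arbitrary inputs, and requires responses with a bounded conditional density. For a ReLU network of fixed depth with $d$ parameters, the bound is $\sqrt{d/m}$ up to logarithms of the sample size, the width, and the ratio of the range of the responses and fitted values to the noise level. We apply it to obtain a distribution-free capacity bound for networks trained on slightly randomized labels, and a finite-sample criterion for model selection.

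## 1. Introduction

Most models are fitted by choosing real parameters that minimize an average loss. Let $\mathcal H\subseteq\mathbb R^d$ be a hypothesis space, let $f:\mathcal H\times\mathcal Z\to\mathbb R$ be a loss, and let $S=(z_1,\dots,z_m)$ be drawn i.i.d. from a distribution $\mathcal D$. Empirical risk minimization (ERM) returns a minimizer $\hat h$ of

$$F_S(h)=\frac1m\sum_{i=1}^m f(h,z_i).\tag{1}$$

When $f$ is assembled from arithmetic operations, comparisons and exponentials, its uniform convergence can be analyzed by counting parameters (Goldberg & Jerrum, 1995; Karpinski & Macintyre, 1997; Bartlett et al., 2019). Such results control the loss itself. They do not limit what else can be read from $\hat h$, whose low-order digits might list the training examples (Song et al., 2017).

Uniform generalization (Alabdulmohsin, 2015) and the closely related robust generalization (Cummings et al., 2016) address this question. Call any measurable function $l:\mathbb R^d\times\mathcal Z\to[0,1]$ a *test*. Write $L_S(h)$ for the average of $l(h,\cdot)$ on $S$, and $L(h)$ for its mean under $\mathcal D$.

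**Definition 1** (Variational Information). *Let $\hat h$ be the output of an algorithm $\mathcal L$, and let $\hat z$ be a uniformly random element of $S$. The variational information $\mathcal J(\hat h;\hat z)$ is the total variation distance between the law of $(\hat h,\hat z)$ and the product of its marginals. Equivalently,*

$$\mathcal J(\hat h;\hat z)=\sup_l\big|\mathbb E[L_S(\hat h)-L(\hat h)]\big|.\tag{2}$$

*The capacity $C(\mathcal L)$ is the supremum of $\mathcal J(\hat h;\hat z)$ over $\mathcal D$.*

Thus $\mathcal J$ bounds the expected overfitting under every way of evaluating or post-processing the model. It is also the best advantage of a membership inference attack that knows $\mathcal D$ and sees all the parameters (Yeom et al., 2018).

Alabdulmohsin (2018) studied this quantity for ERM in two settings: 0-1 losses of finite VC dimension, and smooth strongly convex losses. In the second setting he obtained

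$$\mathcal J(\hat h;\hat z)\le\sqrt{\frac d{2m}}+o\Big(\frac1{\sqrt m}\Big),\tag{3}$$

and proposed the leading term as a penalty for model selection. The derivation assumes that $\hat h$ is exactly Gaussian, both unconditionally and given one example. A central limit theorem motivates this assumption. However, convergence in distribution ignores precisely the digits in which a sample can be stored. It therefore remained open when a bound like (3) holds for the actual minimizer, and whether convexity matters.

Later work does not, to our knowledge, answer this question. Much of it concerns binary classes (Steinke & Zakynthinou, 2020; Hanneke & Wang, 2026). For the mean of continuous data, the mutual information with the sample (Xu & Raginsky, 2017) is already infinite, and the conditional mutual information is maximal. The Shannon information about one example is finite in some cases, including the Gaussian mean (Bu et al., 2020), but it is infinite for the median. Other analyses of deterministic algorithms measure the information in predictions (Harutyunyan et al., 2021) or in a noisy copy of the parameters (Neu et al., 2021), and so do not bound (2). Finally, storing each parameter in $b$ bits gives $\mathcal J=O(\sqrt{db/m})$, which becomes vacuous as the precision grows.

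## 2. Contributions

Our first contribution is to show that convexity is the wrong hypothesis. We exhibit a smooth, strongly convex, one-parameter problem whose minimizer is asymptotically normal and has $\mathcal J=1$ at every sample size. We then prove that *tameness* of the loss suffices, when the data have a density satisfying mild integrability conditions (Theorem 1). This covers support vector machines, $k$-means, logistic regression and deep networks. The algorithm may choose among local minima adversarially, and its output is neither rounded nor perturbed.

Second, we prove an explicit, finite-sample version of the parameter count in (3), with additional logarithmic terms (Theorem 2). It applies to piecewise polynomial models whose responses have a bounded conditional density. The input distribution is arbitrary, and the model may be misspecified or non-identifiable. The bound involves no Lipschitz constant, curvature or parameter norm. Its dependence on the dimension, sample size and noise level is tight up to $O(\sqrt{\log m})$.

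Finally, we apply Theorem 2 to ReLU networks and to model selection.

The proofs draw on several known ideas. Changing variables from noise to minimizer underlies objective perturbation (Chaudhuri et al., 2011) and Kac–Rice analyses of estimators (Skovgaard, 1990; Asgari et al., 2025). We also use maximal-volume bases (Awerbuch & Kleinberg, 2004), the selection argument behind Yomdin's quantitative Sard theorem (Yomdin & Comte, 2004), and the union bound of sample compression (Littlestone & Warmuth, 1986). The new step is a polynomial bound on the integral of the resulting Jacobian that stays valid however degenerate the problem is. This uniformity lets us pass to non-smooth and singular limits.

## 3. Notation

Logarithms are natural. For a vector or matrix, $\|\cdot\|_\infty$ is the largest absolute entry. Jacobian matrices are denoted by $\partial$. All functions of the data are assumed measurable. For a given test, $\operatorname{gap}(h)=|L_S(h)-L(h)|$.

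An algorithm that breaks ties freely can encode the sample in its choice (Alabdulmohsin, 2018, Proposition 1). We therefore fix an order: $h\prec h'$ if $(\|h\|_2^2,h_1,\dots,h_d)$ precedes the corresponding vector for $h'$ lexicographically.

**Definition 2** (Local ERM Rule). *A point $\hat h\in\mathcal H$ is a locally least minimizer of $F_S$ if, in some neighborhood of $\hat h$, every other $h\in\mathcal H$ satisfies either $F_S(h)>F_S(\hat h)$, or $F_S(h)=F_S(\hat h)$ and $\hat h\prec h$. A local ERM rule is a possibly randomized algorithm that almost surely outputs such a point.*

Every strict local minimizer qualifies. So does the $\prec$-least global minimizer, which exists whenever the set of global minimizers is nonempty and closed.

## 4. Empirical Risk Minimization of Tame Loss Classes

We begin with the obstruction. Even strong convexity, smoothness and a bounded density together do not limit the information.

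**Proposition 1.** *There are a $C^\infty$ function $a:[0,1]\to[0,1]$ and a distribution with density at most 2 such that ERM for $f(h,z)=\frac12(h-a(z))^2$ has $\mathcal J(\hat h;\hat z)=1$ for every $m$.*

*Proof.* Let $\mathcal D$ be uniform on a Cantor set $X\subset[0,1]$ of measure $1/2$, and enumerate the gaps of $X$. Let $s_j$ be a smooth monotone step that equals 0 to the left of gap $j$ and 1 to its right. Choose $\epsilon_j>0$ with $\epsilon_j\|s_j\|_{C^j}\le2^{-j}$ and $\epsilon_{j+1}\le\epsilon_j/(j+1)$. Put $a=\sum_j\epsilon_js_j$.

Then $m\hat h=\sum_j\epsilon_jN_j$, where $N_j$ counts the examples to the right of gap $j$. For $j\ge2m$ we have $m\sum_{i>j}\epsilon_i<\epsilon_j$. Hence $\hat h$ and the first $2m$ counts determine all the counts. These determine the sample up to order, because any two points of $X$ are separated by a gap.

Each value of $\hat h$ thus comes from finitely many samples. Let $l$ be the indicator of the compact set $\{(\hat h(S),z_1):S\in X^m\}$. Then $L_S(\hat h)=1$ and $L(\hat h)=0$. □

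Here $\hat h$ is an average of bounded i.i.d. variables, so it is asymptotically normal. The loss is Lipschitz on $[0,1]$, which contains all the minimizers. Consequently, a central limit theorem does not imply vanishing capacity, contrary to the remark preceding Theorem 7 of Alabdulmohsin (2018). That theorem itself assumes exact normality and is not contradicted.

The example uses infinitely many plateaus. To exclude such behavior, we recall a notion from real geometry (van den Dries, 1998). A *structure* is a collection of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. It is *o-minimal* if each of its subsets of $\mathbb R$ is a finite union of points and intervals. Its sets, and the functions whose graphs it contains, are called *definable*.

**Definition 3** (Tame Loss). *Let $\mathcal H\subseteq\mathbb R^d$ be closed and let $\mathcal Z\subseteq\mathbb R^p$. A loss $f:\mathcal H\times\mathcal Z\to[0,\infty)$ is tame if it is lower semicontinuous and definable in some o-minimal structure.*

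By Wilkie's theorem (1996), every function built from finitely many arithmetic operations, comparisons, exponentials and logarithms is definable in one such structure. This includes networks with ReLU, sigmoid, softmax or attention layers.

**Theorem 1.** *For every tame loss $f$ there is a constant $c$ with the following property. Let $\mathcal D$ have a density $\rho$ on $\mathbb R^p$, and let $M\ge1$. Let $\mathcal E$ be the event that $\rho(z_i)\le M$ and $\|z_i\|_\infty\le M$ for all $i$. Then, for every $m$, every local ERM rule, every test and every $\delta\in(0,1)$,*

$$\mathbb P\Big(\mathcal E\ \text{ and }\ \operatorname{gap}(\hat h)>\sqrt{\frac{c\log(2mM)+\log(1/\delta)}m}\Big)\le\delta.$$

*Consequently,*

$$\mathcal J(\hat h;\hat z)\le\sqrt{\frac{c\log(2mM)+1}m}+\mathbb P(\mathcal E^c).$$

The full proof is in Appendices A and B. In outline, we first reduce to stationary points of smooth losses. We then select the $d$ data coordinates that move the gradient most, in the sense of spanning the largest volume. Conditionally on the other coordinates, the law of the stationary point is dominated by a measure that does not depend on the sample. Tameness shows that this measure has polynomial mass. Hoeffding's inequality then applies as if there were only polynomially many hypotheses.

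**Corollary 1.** *Let $f$ be tame and let $\mathcal D$ have a density $\rho$. Uniformly over local ERM rules:*

1. *If $\rho$ is bounded and $\mathbb E\|z\|_\infty^a<\infty$ for some $a>0$, then $\mathcal J(\hat h;\hat z)=O(\sqrt{\log m/m})$.*
2. *If $\mathbb E\log\max\{1,\rho(z),\|z\|_\infty\}<\infty$, then $\mathcal J(\hat h;\hat z)\to0$.*

*Proof.* For the first claim, take $M=\max\{\sup\rho,m^{2/a}\}$. Markov's inequality gives $\mathbb P(\mathcal E^c)=O(1/m)$. For the second, take $M=e^{\eta m}$. Integrability gives $\mathbb P(\mathcal E^c)\to0$, so $\limsup\mathcal J\le\sqrt{c\eta}$ for every $\eta>0$. □

**Remark 1.** Finitely many class labels are allowed. Encode label $j$ by a coordinate that is uniform on $(j,j+\frac12)$, and let the loss depend only on the interval. Theorem 1 therefore covers classification whenever the inputs have a density.

The constant $c$ is not explicit. The next example shows that it cannot be bounded in terms of $d$ and $p$ alone.

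**Example 1.** Let $z$ be uniform on $[0,1]$, split into $s$ equal open intervals, where $2\le s\le m$. On interval $j$, let $f(h,z)=(h-\alpha_j)^2$, with the $\alpha_j$ linearly independent over $\mathbb Q$. This loss is tame, and $\hat h$ determines the histogram of the sample. Testing whether $z$ lies in an over-represented interval gives

$$\mathcal J(\hat h;\hat z)\ge\frac s{2m}\,\mathbb E\Big|\mathrm{Bin}\Big(m,\frac1s\Big)-\frac ms\Big|\ge\sqrt{\frac{s-1}{8m}}.\tag{4}$$

The last step uses the fact that a binomial variable with success probability in $[1/m,1-1/m]$ has mean absolute deviation at least $\sqrt{\mathrm{Var}/2}$ (Berend & Kontorovich, 2013).

## 5. Empirical Risk Minimization with Noisy Responses

Next, we identify a setting in which parameter counting is valid. Let $z=(x,y)$, where $x$ lies in any measurable space and $y\in\mathbb R$. Let $\mathcal H=\mathbb R^d$ and

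$$f(h,z)=\Psi(g(h,x))-y\,g(h,x)+R(h),\tag{5}$$

where $g$ is a predictor, $R$ is a regularizer, and $\Psi$ is any convex $C^2$ function. The *fitted value* at $x$ is $\Psi'(g(h,x))$. Taking $\Psi(u)=u^2/2$ gives least squares, and $\Psi(u)=\log(1+e^u)$ gives cross-entropy. Taking $\Psi=0$ gives ERM for the loss $g$ with random example weights $-y$. The loss (5) need not be convex in $h$.

**Definition 4** (Type of a Model). *Let $k\ge2$. A pair $(g,R)$ has smooth type $(k,P)$ if both functions are $C^2$ in $h$ and the following holds. For any $2d$ inputs $x_i$, at most $P$ open sets cover $\mathbb R^d$ up to a null set, and on each of them $R$ and all the $g(\cdot,x_i)$ are polynomials of degree at most $k$.*

*A pair has type $(k,P)$ if it is the limit of a sequence of pairs of smooth type $(k,P)$, locally uniformly in $h$ for each $x$.*

Polynomial models have $P=1$. ReLU networks are treated in Section 6.1.

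**Theorem 2.** *Let $(g,R)$ have type $(k,P)$, and suppose that the conditional law of $y$ given $x$ has a density bounded by $1/\sigma$. Let $\hat h$ be the output of a local ERM rule for (5). For $B\ge\sigma$, let $\mathcal E$ be the event that all the training responses and their fitted values lie in $(-B,B)$. Put*

$$\Lambda=d\log\frac{110\,k\,m^2B}{\sigma}+\log P.$$

*Then, for every test and every $\delta\in(0,1)$,*

$$\mathbb P\Big(\mathcal E\ \text{ and }\ \operatorname{gap}(\hat h)>\frac{2d}m+\sqrt{\frac{\Lambda+\log(2/\delta)}{2m}}\Big)\le\delta.$$

*Consequently,*

$$\mathcal J(\hat h;\hat z)\le\frac{2d}m+\sqrt{\frac{\Lambda+2}{2m}}+\mathbb P(\mathcal E^c).\tag{6}$$

The proof is in Appendices A and C. We solve the stationarity equations for $d$ of the responses and expand the Jacobian row by row. Every term of the expansion depends on at most $2d$ examples, and Bézout's theorem bounds its integral. The minimizer therefore behaves like the output of a randomized compression scheme.

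The dependence on $d$, $m$ and $\sigma$ is nearly optimal.

**Proposition 2.** *Let $d,s$ be positive integers with $2\le ds\le m$, and let $\sigma=(m+1)^{-s-1}$. There is an instance of Theorem 2 with type $(2,1)$, $B=1$ and $\mathbb P(\mathcal E)=1$ for which $\mathcal J(\hat h;\hat z)\ge\sqrt{(ds-1)/(8m)}$. For this instance, the right side of (6) is $O(\sqrt{ds\log m/m})$.*

*Proof.* Let $x=(a,j)$ be uniform on $\{1,\dots,d\}\times\{1,\dots,s\}$. Let $y=(m+1)^{-j}+\sigma\xi$, with $\xi$ uniform on $[0,1]$. Take $g(h,x)=h_a$, $\Psi=0$ and $R=\frac12\|h\|_2^2$.

Then $m\hat h_a$ is the sum of the responses whose input has first coordinate $a$. Its first $s$ fractional digits in base $m+1$ are the counts of $(a,1),\dots,(a,s)$. So $\hat h$ determines a histogram on $ds$ cells, and the calculation in (4) applies. The last claim follows by substitution. □

## 6. Applications

### 6.1. Neural Networks

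Consider a feed-forward network with $D\ge1$ hidden layers, $U$ ReLU units in total, and a linear output. Each weight or bias is either a constant or a coordinate of $h\in\mathbb R^d$, so shared and frozen weights are allowed. Let $R(h)=\lambda\|h\|_2^2$ with $\lambda>0$.

**Proposition 3.** *This model has type $(k,P)$ with $k=5^D$ and $P=(44\cdot5^DU)^{dD}$.*

*Proof.* On $[-\eta,\eta]$, replace $\max\{t,0\}$ by $\eta(3+8u+6u^2-u^4)/16$, where $u=t/\eta$. The new activation is $C^2$, and the network converges locally uniformly to the original one as $\eta\to0$.

Fix $2d$ inputs. We refine a collection of open sets layer by layer, as in Bartlett et al. (2019). Suppose that on one such set the pre-activations of layer $j$ are polynomials of degree at most $5^{j-1}$. Comparing them with $\pm\eta$ involves at most $4dU$ polynomials. Identically zero polynomials can be discarded, and the others vanish on null sets.

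By Warren (1968), $s\ge d$ polynomials of degree at most $k$ in $d$ variables have at most $(4eks/d)^d$ strict sign patterns. The set thus splits, up to a null set, into at most $(44\cdot5^DU)^d$ open sets. On each of them, the next layer has degree at most $4\cdot5^{j-1}+1\le5^j$. Repeating this $D$ times proves the claim. □

**Corollary 2.** *Suppose that $g(0,\cdot)=0$, that the conditional density of $y$ is at most $1/\sigma$, and that $\mathbb Ey^2\le v^2$ for some $v\ge\sigma$. For every input distribution, the $\prec$-least global minimizer of the regularized squared loss satisfies*

$$\mathcal J(\hat h;\hat z)=O\Bigg(\sqrt{\frac{d\,\big(\log(mv/\sigma)+D\log U+D^2\big)}m}\Bigg),$$

*with an absolute constant. In particular, the bound does not depend on $\lambda$.*

*Proof.* Let $Y$ be the vector of responses. Comparison with $h=0$ shows that the residual vector has norm at most $\|Y\|_2$. All responses and fitted values are therefore at most $2\|Y\|_2$ in absolute value. For $B=2mv$, Markov's inequality gives $\mathbb P(\mathcal E^c)\le1/m$. Apply Theorem 2 and Proposition 3. □

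With binary labels, the learner can supply the noise itself. The resulting guarantee is distribution-free.

**Corollary 3.** *Let $0<\sigma\le1$. Replace each label $y_i\in\{0,1\}$ by $(1-\sigma)y_i+\sigma\xi_i$, where the $\xi_i$ are independent and uniform on $[0,1]$. Then apply any local ERM rule for the regularized cross-entropy loss. The resulting algorithm satisfies*

$$C(\mathcal L)=O\Bigg(\sqrt{\frac{d\,\big(\log(m/\sigma)+D\log U+D^2\big)}m}\Bigg).$$

*Proof.* Treat the original labeled example as the input and the randomized label as the response. Theorem 2 applies with $B=1$ and $\mathbb P(\mathcal E)=1$. □

**Remark 2.** A perturbation as small as $\sigma=m^{-10}$ suffices. With no perturbation, even one-dimensional regularized logistic regression has capacity 1. To see this, give every example label 1, and let $x$ be uniform on the points $\eta(m+1)^{-j}$, $1\le j\le s$. As $\eta\to0$, the stationarity equation gives $\hat h/\eta\to(4\lambda m)^{-1}\sum_i(m+1)^{-j_i}$. For small $\eta$, the minimizer therefore determines the sample up to order. Hence $\mathcal J\ge1-m/s$, and $s$ is arbitrary.

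### 6.2. Information Criterion for Model Selection

Theorem 2 yields a finite-sample counterpart of the criterion of Alabdulmohsin (2018). Fit finitely many models, indexed by $j=1,2,\dots$, by local ERM rules under the assumptions of that theorem. Retain those for which the event $\mathcal E$ holds. For any evaluation loss $l$ with values in $[0,1]$, fixed in advance, select the retained model $\hat\jmath$ that minimizes

$$L_S(\hat h_j)+\operatorname{pen}_j,\qquad \operatorname{pen}_j=\frac{2d_j}m+\sqrt{\frac{\Lambda_j+\log(4j^2/\delta)}{2m}}.$$

**Corollary 4.** *With probability at least $1-\delta$, every retained model $j$ satisfies $L(\hat h_{\hat\jmath})\le L(\hat h_j)+2\operatorname{pen}_j$.*

*Proof.* Apply Theorem 2 to model $j$ with confidence parameter $\delta/(2j^2)$. By a union bound, with probability at least $1-\delta$ every retained model has gap at most $\operatorname{pen}_j$. The claim follows from the choice of $\hat\jmath$. □

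## 7. Conclusion

Convexity and asymptotic normality do not prevent an exact minimizer from encoding its sample. Tameness of the loss, together with a sufficiently regular data density, does make the variational information vanish. For piecewise polynomial models with noisy responses, we also obtained an explicit parameter count for every input distribution.

These results concern exact local minimizers with fixed tie-breaking. They do not cover early stopping, and the explicit bounds are informative only when the sample size exceeds the number of trainable parameters. We do not know whether the factor $\sqrt{\log m}$ can be removed.

## Appendix A. Reduction to Stationary Points

Events of the form "there exists $h\in\mathbb R^d$ such that…" are measurable in the completed probability space, by the measurable projection theorem. We work in that completion.

Extend $F_S$ by $+\infty$ outside $\mathcal H$. Say that a sequence of $C^1$ functions $F^\nu$ *approximates* $F_S$ if $F^\nu-\underline F^\nu\to0$ locally uniformly, for some nondecreasing sequence of continuous functions $\underline F^\nu$ converging pointwise to $F_S$. Locally uniform convergence to a continuous $F_S$ is a special case. Let $\mathcal T$ be the set of functions $a_0\|h\|_2^2+\sum_ja_jh_j$.

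**Lemma 1.** *Let $\hat h$ be the output of a local ERM rule, and let random functions $F^\nu$ almost surely approximate $F_S$. Let $\mathcal E$ be an event. Let $\mathcal E_\nu(h)$ be conditions that, on $\mathcal E$, hold throughout some neighborhood of $\hat h$ for all large $\nu$. Suppose that for every test, every $T\in\mathcal T$ and every $\nu$,*

$$\mathbb P\big(\exists h:\ \nabla(F^\nu+T)(h)=0,\ \ \mathcal E_\nu(h),\ \ \operatorname{gap}(h)>t\big)\le\delta.\tag{7}$$

*Then $\mathbb P(\mathcal E\text{ and }\operatorname{gap}(\hat h)>t)\le\delta$ for every test.*

*Proof.* **Step 1: merging criteria.** Let $\phi_0,\dots,\phi_r$ be lower semicontinuous on a compact set $\Sigma$, with $\phi_r$ finite and continuous. Suppose that the list is lexicographically positive at every point. We claim that it remains so when its last two entries are replaced by $\phi_{r-1}+\phi_r/n$, for all large $n$.

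Let $\Sigma'$ be the set on which $\phi_0,\dots,\phi_{r-2}$ vanish. It is compact, since each function is nonnegative where the earlier ones vanish. On $\Sigma'$ we have $\phi_{r-1}\ge0$, so the merged entry is positive wherever $\phi_r>0$. On the compact set $\Sigma'\cap\{\phi_r\le0\}$, the function $\phi_{r-1}$ is bounded away from zero and $\phi_r$ is bounded. This proves the claim.

**Step 2: tests continuous in $h$.** For such a test, the gap is continuous by dominated convergence. Suppose that $\mathcal E$ holds and $\operatorname{gap}(\hat h)>t$. Choose a closed ball $V$ centered at $\hat h$, inside the neighborhood in Definition 2. Take it small enough that, throughout $V$, the gap exceeds $t$ and $\mathcal E_\nu$ holds for large $\nu$.

On the boundary $\Sigma$ of $V$, the list

$$\big(F_S(h)-F_S(\hat h),\ \|h\|_2^2-\|\hat h\|_2^2,\ h_1-\hat h_1,\ \dots,\ h_d-\hat h_d\big)$$

is lexicographically positive. For positive integers $n=(n_0,\dots,n_d)$, put

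$$T_n(h)=\frac{\|h\|_2^2}{n_0}+\sum_{j=1}^d\frac{h_j}{n_0n_1\cdots n_j}.$$

Apply Step 1 repeatedly. For all large $n_d$, then all large $n_{d-1}$, and so on down to $n_0$, we get $\min_\Sigma(F_S+T_n)>(F_S+T_n)(\hat h)$.

By monotone convergence and compactness of $\Sigma$, this strict inequality also holds with $F^\nu$ in place of $F_S$, for all large $\nu$. Then $F^\nu+T_n$ attains its minimum over $V$ in the interior, at a stationary point. So the event $A_{n,\nu}$ in (7), with $T=T_n$, occurs. We have shown that, up to a null set,

$$\{\mathcal E\text{ and }\operatorname{gap}(\hat h)>t\}\subseteq\liminf_{n_d}\cdots\liminf_{n_0}\ \liminf_\nu A_{n,\nu}.$$

Repeated use of Fatou's lemma bounds the probability of the right side by $\delta$.

**Step 3: general tests.** Let $\mu$ be the sum of the law of $(\hat h,\hat z)$ and the product of its marginals. Finite sums of products $\phi(h)\chi(z)$, with $\phi$ bounded and continuous, are dense in $L^1(\mu)$. After clipping to $[0,1]$, any test is therefore an $L^1(\mu)$ limit of tests continuous in $h$. Their gaps at $\hat h$ converge in $L^1$, and almost surely along a subsequence. Fatou's lemma completes the proof. □

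We will also use the following calculation. Suppose that, for all $\delta\in(0,1)$,

$$\mathbb P\Big(\mathcal E\text{ and }\operatorname{gap}(\hat h)>a+\sqrt{(b+\log(1/\delta))/\kappa}\Big)\le\delta.$$

Then $X=(\operatorname{gap}(\hat h)-a)_+\mathbb I\{\mathcal E\}$ satisfies $\mathbb P(\kappa X^2>b+s)\le e^{-s}$. Hence $\mathbb EX^2\le(b+1)/\kappa$, and

$$\mathbb E\operatorname{gap}(\hat h)\le a+\sqrt{(b+1)/\kappa}+\mathbb P(\mathcal E^c).\tag{8}$$

By (2) and (8), only the tail bounds in Theorems 1 and 2 remain to be proved.

## Appendix B. Proof of Theorem 1

Fix an o-minimal structure in which $f$ is definable. A *definable family* consists of the fibers of one definable set, indexed by finitely many real parameters. Infima, suprema and derivatives of definable functions are definable. We use four standard facts. The first three are in van den Dries (1998). For the fourth, see Escribano (2002) and Thamrongthanyalak (2013).

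- **(T1)** The sets in a definable family have a uniformly bounded number of connected components.
- **(T2)** A point can be selected from each nonempty set of a definable family by a definable function of the parameters.
- **(T3)** Definable sets are Borel. A definable map on $X\subseteq\mathbb R^n$ is $C^1$ on some open set $X'\subseteq X$ of $\mathbb R^n$ for which $X\setminus X'$ is null.
- **(T4)** If $\phi$ and $\epsilon>0$ are continuous definable functions on an open definable set, there is a definable $C^2$ function $\tilde\phi$ with $|\tilde\phi-\phi|<\epsilon$.

**Lemma 2.** *Let $\phi_\tau:X_\tau\to[0,1]^n$, with $X_\tau\subseteq\mathbb R^n$, be a definable family of maps. Then $\sup_\tau\int_{X_\tau}|\det\partial\phi_\tau|<\infty$.*

*Proof.* By (T3) and the area formula, the integral equals the integral over $t\in[0,1]^n$ of the number of nondegenerate solutions of $\phi_\tau(h)=t$ in $X_\tau'$. Each such solution is an isolated point of $\phi_\tau^{-1}(t)$. Their number is uniformly bounded by (T1). □

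In the next three lemmas, $G=G_\theta:\mathbb R^d\times\mathbb R^p\to\mathbb R^d$ belongs to a fixed definable family of $C^1$ maps. All constants depend only on that family.

**Lemma 3.** *There is a constant $q$ such that, for all $\theta$, all $h$ and every invertible $d\times d$ matrix $E$, the set*

$$\Omega=\{z\in[0,1]^p:\|E^{-1}\partial_zG(h,z)\|_\infty\le1\}$$

*can be partitioned into $q$ groups with $\|E^{-1}(G(h,z)-G(h,z'))\|_\infty\le1$ whenever $z,z'$ are in the same group.*

*Proof.* Let $\gamma$ be a coordinate of $E^{-1}G(h,\cdot)$. By (T2), choose $z(t)\in\Omega$ with $\gamma(z(t))=t$ for $t\in\gamma(\Omega)$, definably in $t$ and all the parameters. Differentiation gives $1\le\sum_j|z_j'(t)|$ for almost every $t\in\gamma(\Omega)$.

By Lemma 2 with $n=1$, the set $\gamma(\Omega)$ has uniformly bounded measure. By (T1), it has boundedly many components. It is therefore covered by a bounded number $q_0$ of unit intervals. Doing this for each coordinate gives $q=q_0^d$. □

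We now construct the dominating measure. Fix $\epsilon>0$ and $n=(n_1,\dots,n_q)\in[0,m]^q$, and put $r=d^2+d+1$. A *certificate at $h$* consists of

- an invertible matrix $E$ and a vector $b\in[0,1]^d$;
- for each $a\le q$, points $z_{a1},\dots,z_{ar}\in[0,1]^p$ and weights $w_{aj}\ge0$ with $\sum_jw_{aj}=1$.

Writing $G_{aj}=G(h,z_{aj})$, we require that

$$\sum_{a,j}n_aw_{aj}G_{aj}+\epsilon b=0\tag{9}$$

and that, for all $a,j$,

$$\|E^{-1}\partial_zG(h,z_{aj})\|_\infty\le1,\qquad\|E^{-1}(G_{aj}-G_{a1})\|_\infty\le1,\qquad\|\epsilon E^{-1}\|_\infty\le1.\tag{10}$$

The *value* of the certificate is $|\det Z|$, where

$$Z=E^{-1}\sum_{a,j}n_aw_{aj}\,\partial_hG(h,z_{aj}).$$

Let $u_n(h)\in[0,\infty]$ be the supremum of the values, or zero if no certificate exists. This function does not depend on any sample.

**Lemma 4.** *There is a constant $C$ such that $\int_{\mathbb R^d}u_n(h)\,dh\le Cm^d$ for all $\theta,\epsilon,m$ and $n$.*

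*Proof.* Fix $\beta>0$. On $\{u_n>0\}$, use (T2) to select a certificate of value at least $\frac12\min\{u_n(h),\beta\}$. Make the selection definably in $(h,\theta,\epsilon,n,\beta)$, treating the $n_a$ as arbitrary nonnegative real parameters. This gives one definable family for all $m$.

Let $\phi(h)\in[0,1]^N$ list the coordinates of the selected $z_{aj}$, $w_{aj}$ and $b$. Here $N=qr(p+1)+d$. By (T3), $\phi$ is $C^1$ near almost every point of $\{u_n>0\}$. At such a point, differentiate (9) with respect to $h$. Since $\sum_j\partial w_{aj}=0$, we obtain

$$-Z=\sum_{a,j}n_aw_{aj}E^{-1}\partial_zG(h,z_{aj})\,\partial z_{aj}+\sum_{a,j}n_aE^{-1}(G_{aj}-G_{a1})\,\partial w_{aj}+\epsilon E^{-1}\partial b.$$

The matrix $E$ is not differentiated, because it does not occur in (9).

By (10), we have $Z=Q\,\partial\phi$ for a $d\times N$ matrix $Q$ with $\|Q\|_\infty\le m$. The Cauchy–Binet formula gives

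$$\tfrac12\min\{u_n(h),\beta\}\le d!\,m^d\sum_{|J|=d}|\det\partial\phi_J(h)|,$$

where $\phi_J$ consists of the coordinates indexed by $J$. By Lemma 2, the integral of each determinant is bounded independently of all the parameters. Let $\beta\to\infty$. □

**Lemma 5.** *Let $z_1,\dots,z_m$ be i.i.d. with density $\rho$, and let $b$ be independent and uniform on $[0,1]^d$. For $A\ge1$, let $\mathcal E'$ be the event that $z_i\in[0,1]^p$ and $\rho(z_i)\le A$ for all $i$. Put $\Phi=\sum_iG(h,z_i)+\epsilon b$. There is a constant $c_0$ such that, for every $\theta$, every $\epsilon,t>0$ and every test,*

$$\mathbb P\Big(\mathcal E'\text{ and }\exists h:\ \Phi=0,\ \operatorname{gap}(h)>\frac{d+t}m\Big)\le(2mA)^{c_0}e^{-2t^2/m}.$$

*Proof.* **Step 1: choosing a basis.** The derivatives of $\Phi$ with respect to the $mp+d$ scalar coordinates of $(S,b)$ span $\mathbb R^d$, because they include the columns of $\epsilon\,\mathrm{Id}$. Call a set $K$ of $d$ coordinates *maximal at $h$* if its matrix $E$ of derivatives has the largest absolute determinant. By Cramer's rule, maximality implies

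$$\|E^{-1}\partial_zG(h,z_i)\|_\infty\le1\quad\text{for all }i,\qquad\|\epsilon E^{-1}\|_\infty\le1.$$

Suppose that all $z_i\in[0,1]^p$, that $\Phi=0$, and that $K$ is maximal. Lemma 3 divides the sample into $q$ groups, of sizes $n_1,\dots,n_q$. Consider the average of $(G,\partial_hG)\in\mathbb R^{d+d^2}$ over a nonempty group. By Carathéodory's theorem, it is a convex combination of the values at $r$ members of the group, with repetitions allowed. For an empty group, use $r$ copies of $z_1$. This produces a certificate, so

$$|\det(E^{-1}\partial_h\Phi)|\le u(h):=\sum_{n\in\{0,\dots,m\}^q}u_n(h).\tag{11}$$

By Lemma 4, $\int u\le C(m+1)^qm^d$.

**Step 2: changing variables.** Fix $K$. Let $v$ denote its coordinates, and let $I$ be the set of at most $d$ examples that it involves. Fix all the other coordinates in $[0,1]$. Let $\Gamma$ be the set of pairs $(h,v)\in\mathbb R^d\times[0,1]^d$ at which $\Phi=0$ and $K$ is maximal.

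For a given $h$, every $v$ with $(h,v)\in\Gamma$ is an isolated solution of an equation of the form

$$\sum_{i\in I}G(h,z_i)+\epsilon b=\text{constant}.$$

These equations belong to finitely many definable families that do not depend on $m$. By (T1), there are at most $N_1$ such $v$, for a constant $N_1$.

By the implicit function theorem, $\Gamma$ is covered by countably many graphs of $C^1$ maps $v(h)$ with Jacobian $-E^{-1}\partial_h\Phi$. Split $\Gamma$ into disjoint Borel pieces, each inside one graph. Applying the area formula and (11) to the pieces gives, for every Borel set $X$,

$$\operatorname{vol}\{v:(h,v)\in\Gamma\text{ for some }h\in X\}\le N_1\int_Xu(h)\,dh.\tag{12}$$

**Step 3: concentration.** Put

$$\Delta_I(h)=\sum_{i\le m,\ i\notin I}\big(l(h,z_i)-L(h)\big).\tag{13}$$

If $\operatorname{gap}(h)>(d+t)/m$, then $|\Delta_I(h)|>t$. Condition on the examples outside $I$, and apply (12) to $X=\{|\Delta_I|>t\}$. On $\mathcal E'$, the remaining random variables lie in a unit cube and have joint density at most $A^d$. The probability that the event in the lemma occurs with $K$ maximal is therefore at most

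$$A^dN_1\int u(h)\,\mathbb P(|\Delta_I(h)|>t)\,dh\le2A^dN_1C(m+1)^qm^d\,e^{-2t^2/m},$$

by Fubini's theorem and Hoeffding's inequality. Summing over the at most $(mp+d)^d$ choices of $K$ proves the lemma. □

*Proof of Theorem 1.* For $\eta>0$ and $(h,z)\in\mathbb R^{d+p}$, define

$$f_\eta(h,z)=\inf_{(h',z')\in\mathcal H\times\mathcal Z}\Big\{f(h',z')+\frac1\eta\|(h,z)-(h',z')\|_2\Big\}.$$

This function is definable and jointly continuous in $(h,z,\eta)$. For $z\in\mathcal Z$, it increases as $\eta\downarrow0$ to $f(h,z)$ if $h\in\mathcal H$, and to $+\infty$ otherwise. Here we use that $f$ is nonnegative and lower semicontinuous and that $\mathcal H$ is closed.

By (T4), there is a definable $C^2$ function $\tilde f(h,z,\eta)$ within $\eta$ of $f_\eta(h,z)$. With $b$ as in Lemma 5, the functions

$$F^\nu(h)=\frac1m\sum_i\tilde f(h,z_i,1/\nu)+\frac{\langle b,h\rangle}{m\nu}$$

approximate $F_S$. Substitute $z=M(2\zeta-\mathbf 1)$ and put

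$$G_\theta(h,\zeta)=\nabla_h\tilde f\big(h,M(2\zeta-\mathbf 1),\eta\big)+\nabla T(h),$$

where $\theta$ consists of $\eta$, $M$ and the coefficients of $T\in\mathcal T$. This is one definable family, which depends only on $f$.

On $\mathcal E$, each $\zeta_i$ lies in $[0,1]^p$, at a point where its density is at most $A=M(2M)^p$. The stationary points of $F^\nu+T$ are the zeros of $\Phi$ with $\epsilon=\eta=1/\nu$. Lemma 5 and Lemma 1, with $\mathcal E_\nu(h)=\mathcal E$, now give

$$\mathbb P\Big(\mathcal E\text{ and }\operatorname{gap}(\hat h)>\frac dm+\sqrt{\frac{c_0\log(2mA)+\log(1/\delta)}{2m}}\Big)\le\delta.$$

Since $2mA\le(2mM)^{p+1}$ and $(a+a')^2\le2a^2+2a'^2$, the theorem follows with $c=(p+1)c_0+3d^2$. □

## Appendix C. Proof of Theorem 2

We may assume that $d\le m$, since otherwise the bound exceeds 1. Let $(g^\nu,R^\nu)$ be pairs of smooth type $(k,P)$ converging to $(g,R)$. Let $F^\nu$ be the corresponding empirical risk plus $\langle b,h\rangle/(m\nu)$, where $b$ is independent and uniform on $[0,1]^d$. These functions approximate $F_S$.

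Let $\mathcal E_\nu(h)$ be the condition that $|y_i|\le B$ and $|\Psi'(g^\nu(h,x_i))|\le B$ for all $i\le m$. It satisfies the hypothesis of Lemma 1, because the inequalities defining $\mathcal E$ are strict. It therefore suffices to prove, for fixed $\nu$, $T\in\mathcal T$ and $t>0$, that

$$\mathbb P\Big(\exists h:\ \nabla(F^\nu+T)(h)=0,\ \ \mathcal E_\nu(h),\ \ \operatorname{gap}(h)>\frac{2d+t}m\Big)\le2e^\Lambda e^{-2t^2/m}.\tag{14}$$

**Step 1: solving for $d$ responses.** For $i\le m$, put $g_i=g^\nu(\cdot,x_i)$ and $\hat y_i=\Psi'(g_i)$. We treat the linear perturbation as $d$ additional examples, with

$$g_{m+a}(h)=-\frac{h_a}{\nu B},\qquad y_{m+a}=Bb_a,\qquad\hat y_{m+a}=0.$$

Let $n=m+d$ and $g_0=m(R^\nu+T)$. Given the inputs, the $n$ responses are independent, and each has density at most $1/\sigma$. The stationarity equation reads

$$\nabla g_0+\sum_{i=1}^n(\hat y_i-y_i)\nabla g_i=0.\tag{15}$$

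For a set $K\subseteq\{1,\dots,n\}$ of size $d$, let $E(h)$ have columns $\nabla g_i(h)$, $i\in K$. Where $E$ is invertible, put $c_i=E^{-1}\nabla g_i$ for $0\le i\le n$. For $i\in K$, these are the standard basis vectors. Thus (15) is equivalent to

$$y_K=\Theta(h):=c_0(h)+\sum_{i=1}^n\hat y_i(h)c_i(h)-\sum_{1\le i\le n,\ i\notin K}y_ic_i(h).$$

The map $\Theta$ is $C^1$ and does not depend on $y_K$.

Let $W_K$ be the set of $h$ at which $E$ is invertible and

$$|\hat y_i|\le B,\quad\|c_i\|_\infty\le1\quad(1\le i\le n),\qquad\|c_0\|_\infty\le2Bn.$$

This set depends only on the inputs. Every $h$ in the event (14) belongs to some $W_K$. Indeed, the gradients of the additional examples span $\mathbb R^d$, so we can choose $K$ to maximize $|\det E(h)|$ and obtain an invertible matrix. Cramer's rule then bounds $c_1,\dots,c_n$, and (15) bounds $c_0$.

In the notation (13), such an $h$ also satisfies $|\Delta_K(h)|>d+t$. Let $W_K'$ be the subset of $W_K$ where this inequality holds. It does not depend on $y_K$.

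Fix $K$, and condition on everything except $y_K$. We may assume that the other responses are bounded by $B$, since otherwise the event (14) does not occur. By the area formula, the conditional probability that $y_K\in\Theta(W_K')$ is at most

$$\sigma^{-d}\int_{W_K'}|\det\partial\Theta(h)|\,dh.\tag{16}$$

**Step 2: expanding the determinant.** Row $a$ of $\partial\Theta$ is

$$\partial c_{0a}+\sum_{i\le m}c_{ia}\,\partial\hat y_i+\sum_{1\le i\le n,\ i\notin K}(\hat y_i-y_i)\,\partial c_{ia}.$$

It is a linear combination of derivatives of scalar functions, which we call *features*. On $W_K$ they satisfy the following bounds.

| Feature | Number per row | Bound on its coefficient | Range |
|---|---|---|---|
| $c_{0a}$ | $1$ | $1$ | $[-2Bn,2Bn]$ |
| $\hat y_i$ | $m$ | $1$ | $[-B,B]$ |
| $c_{ia}$ | $m$ | $2B$ | $[-1,1]$ |

Let $\phi=(\phi_1,\dots,\phi_d)$ be a choice of one feature for each row. Write $\kappa_a$ for the coefficient bound of $\phi_a$, and $J_a$ for its range. Define

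$$u_\phi(h)=|\det\partial\phi(h)|\prod_{a=1}^d\kappa_a\,\mathbb I\{\phi_a(h)\in J_a\}$$

where $E$ is invertible, and $u_\phi=0$ elsewhere. Multilinearity of the determinant gives $|\det\partial\Theta|\le\sum_\phi u_\phi$ on $W_K$.

Let $I$ consist of $K$ and the indices $i\ge1$ that occur in $\phi$. Then $|I\setminus K|\le d$, and $u_\phi$ depends only on the inputs indexed by $I$. On $W_K'$ we have $|\Delta_I|>t$. Since $\Delta_I$ is independent of those inputs, Hoeffding's inequality gives

$$\mathbb E\int_{W_K'}u_\phi\le2e^{-2t^2/m}\ \mathbb E\int_{\mathbb R^d}u_\phi.\tag{17}$$

**Step 3: counting solutions.** Consider one of the at most $P$ open sets on which $g_0$ and the $g_i$, $i\in I$, are polynomials of degree at most $k$. For $\tau\in\mathbb R^d$, we count the nondegenerate solutions of $\phi(h)=\tau$ in this set.

By Cramer's rule, an equation $c_{ia}=\tau_a$ becomes polynomial of degree at most $dk$ after multiplication by $\det E$. For an equation $\hat y_i=\tau_a$, nondegeneracy requires $\Psi''(g_i)>0$. Since $\Psi'$ is monotone, it then takes the value $\tau_a$ at exactly one point $\tau_a'$, and the equation becomes $g_i=\tau_a'$.

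At a solution, these replacements multiply the rows of the Jacobian by nonzero numbers, so they preserve nondegeneracy. By Bézout's theorem, there are at most $(dk)^d$ nondegenerate solutions. The area formula yields

$$\int_{\mathbb R^d}u_\phi\le P(dk)^d\prod_{a=1}^d\kappa_a|J_a|.\tag{18}$$

**Step 4: summing.** In each row, the sum of $\kappa_a|J_a|$ over the features is $4Bn+2Bm+4Bm\le10Bn$. There are at most $(en/d)^d$ choices of $K$. By (16)–(18), the probability in (14) is at most

$$2e^{-2t^2/m}\Big(\frac{en}d\Big)^dP\,(dk)^d\Big(\frac{10Bn}\sigma\Big)^d\le2e^{-2t^2/m}\,P\Big(\frac{110\,k\,m^2B}\sigma\Big)^d,$$

where we used $n\le2m$. This proves (14). Taking $t=\sqrt{m(\Lambda+\log(2/\delta))/2}$ and applying Lemma 1 proves the theorem. □

## References

Alabdulmohsin, I. Algorithmic stability and uniform generalization. In *NIPS*, 2015.

Alabdulmohsin, I. Information theoretic guarantees for empirical risk minimization with applications to model selection and large-scale optimization. In *ICML*, 2018.

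Asgari, K., Montanari, A., and Saeed, B. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv:2502.01953, 2025.

Awerbuch, B. and Kleinberg, R. Adaptive routing with end-to-end feedback: Distributed learning and geometric approaches. In *STOC*, 2004.

Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20, 2019.

Berend, D. and Kontorovich, A. A sharp estimate of the binomial mean absolute deviation with applications. *Statistics & Probability Letters*, 83, 2013.

Bu, Y., Zou, S., and Veeravalli, V. Tightening mutual information-based bounds on generalization error. *IEEE Journal on Selected Areas in Information Theory*, 1, 2020.

Chaudhuri, K., Monteleoni, C., and Sarwate, A. Differentially private empirical risk minimization. *JMLR*, 12, 2011.

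Cummings, R., Ligett, K., Nissim, K., Roth, A., and Wu, Z. S. Adaptive learning with robust generalization guarantees. In *COLT*, 2016.

Escribano, J. Approximation theorems in o-minimal structures. *Illinois Journal of Mathematics*, 46, 2002.

Goldberg, P. and Jerrum, M. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Hanneke, S. and Wang, J. The optimal information complexity of VC learning. arXiv:2610.10600, 2026.

Harutyunyan, H., Raginsky, M., Ver Steeg, G., and Galstyan, A. Information-theoretic generalization bounds for black-box learning algorithms. In *NeurIPS*, 2021.

Karpinski, M. and Macintyre, A. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, 54, 1997.

Littlestone, N. and Warmuth, M. Relating data compression and learnability. Technical report, 1986.

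Neu, G., Dziugaite, G. K., Haghifam, M., and Roy, D. Information-theoretic generalization bounds for stochastic gradient descent. In *COLT*, 2021.

Skovgaard, I. On the density of minimum contrast estimators. *Annals of Statistics*, 18, 1990.

Song, C., Ristenpart, T., and Shmatikov, V. Machine learning models that remember too much. In *CCS*, 2017.

Steinke, T. and Zakynthinou, L. Reasoning about generalization via conditional mutual information. In *COLT*, 2020.

Thamrongthanyalak, A. Definable smoothing of continuous functions. *Illinois Journal of Mathematics*, 57, 2013.

van den Dries, L. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Warren, H. Lower bounds for approximation by nonlinear manifolds. *Transactions of the AMS*, 133, 1968.

Wilkie, A. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the AMS*, 9, 1996.

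Xu, A. and Raginsky, M. Information-theoretic analysis of generalization capability of learning algorithms. In *NIPS*, 2017.

Yeom, S., Giacomelli, I., Fredrikson, M., and Jha, S. Privacy risk in machine learning: Analyzing the connection to overfitting. In *CSF*, 2018.

Yomdin, Y. and Comte, G. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
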